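\documentclass{amsart}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hK}{\hat{\mathcal{K}}}
\newcommand{\St}{\mathrm{St}_{p,n}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\ttX}{\mathtt{X}}
\newcommand{\ttY}{\mathtt{Y}}
\newcommand{\ttZ}{\mathtt{Z}}
\newcommand{\ttV}{\mathtt{V}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Scl}{Scl}

\begin{document}
\title[Stiefel curvatures from the Gauss equation]{Curvatures of deformed Stiefel manifolds from the Gauss equation}
\author{Claude}
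\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Nguyen's formulas for the Riemann, Ricci, scalar and sectional curvatures of a Stiefel manifold under the metrics of H\"uper, Markina and Silva Leite. Every metric of this family is induced by the single map $Y\mapsto(Y,YY^\T)$ from a constant bilinear form on a vector space. The second fundamental form of this map can be written in one line, and the Gauss equation then yields all the formulas. The proof needs no Christoffel function and no curvature formula for Lie groups, homogeneous spaces or submersions.
\end{abstract}
\maketitle

\section{Introduction}
In \cite[Theorem 3.1]{Nguyen}, Nguyen found explicit matrix formulas for the curvatures of a family of metrics on Stiefel manifolds introduced in \cite{HMS}. The sectional curvatures of these metrics have since been used to estimate injectivity radii \cite{SMAZ}. Our aim is to prove the whole of Nguyen's theorem by an elementary argument that is easily checked by hand.

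For positive integers $p<n$, let $\St=\{Y\in\R^{n\times p}:Y^\T Y=I_p\}$. Complete $Y$ to an orthogonal matrix $(Y|Y_\perp)$. A tangent vector at $Y$ is then $\xi=YA+Y_\perp B$ with $A$ antisymmetric. Up to scale, the metrics in question assign to $\xi$ the squared length $\alpha\|A\|^2+\|B\|^2$, where $\alpha>0$. Our starting point is the identity
\[
\alpha\|A\|^2+\|B\|^2=\alpha\|\xi\|^2+\frac{1-\alpha}{2}\|\xi Y^\T+Y\xi^\T\|^2 .
\]
It says that $Y\mapsto(Y,YY^\T)$ is an isometric embedding into a flat space, which is indefinite when $\alpha>1$. The curvature is therefore determined by the second derivative of a quadratic map along one curve in each direction.

Two derivations are given in \cite{Nguyen}. The first differentiates and composes a Christoffel function, collects the terms with some help from symbolic software, and obtains the Ricci curvature from a lemma on operator traces. The second develops the curvature of Cheeger deformations of normal homogeneous spaces and expands the resulting iterated brackets. Parts of the theorem also follow from other general results. As noted in \cite{Nguyen}, a formula of Grove and Ziller \cite{GZ} combined with O'Neill's equation gives the sectional curvature and its sign for $\alpha\le\frac12$. The Einstein metrics of the family appear in Jensen's work on principal bundles \cite{Jensen}. One could also start from the description of $\St$ as a naturally reductive quotient of $\mathrm{O}(n)\times\mathrm{O}(p)$ \cite{HMS,SHMS}. The proof below replaces this theory by the Gauss equation. In passing from that equation to the full curvature tensor, only three coefficients have to be combined.

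The closest precedents for the method concern the two factors of our embedding. For the embedded metric $\alpha=1$, the second fundamental form can be read from the geodesic equation in \cite{EAS}; see \cite{ZS} for the sectional curvature in that case. Lai, Lim and Ye \cite{LLY} derive the curvatures of the Grassmannian from its second fundamental form in the space of symmetric matrices. Adding metrics by taking a product of maps is a device familiar from Nash \cite{Nash}, and our embedding is a matrix analogue of the realization of Berger spheres as distance spheres \cite{Weinstein}, as explained in Section~\ref{sec:disc}. We have not seen it applied to the curvature of this family. The formulas are Nguyen's, and only the proof is offered as new.

Throughout, $\langle X,Z\rangle=\Tr(X^\T Z)$ and $\|X\|$ are the Frobenius inner product and norm, $\oo(p)$ is the space of antisymmetric $p\times p$ matrices, and $\rD$ is the ordinary directional derivative of a vector-valued function. We keep the conventions of \cite{Nguyen}:
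\[
\rR_{\ttX\ttY}=\nabla_{[\ttX,\ttY]}-\nabla_\ttX\nabla_\ttY+\nabla_\ttY\nabla_\ttX,
\qquad \hK(\xi,\eta)=\langle\rR_{\xi\eta}\xi,\eta\rangle_\sfg .
\]
The sectional curvature is $\hK(\xi,\eta)$ divided by $\|\xi\|_\sfg^2\|\eta\|_\sfg^2-\langle\xi,\eta\rangle_\sfg^2$, and $\Ric(\xi,\xi)$ is the sum of $\hK(\xi,\eta)$ as $\eta$ runs over an orthonormal basis.

\section{The curvature formula for submanifolds of a flat space}\label{sec:gauss}
We recall the Gauss equation \cite[Chapter 4]{ONeill} together with its standard proof, to make clear that the ambient form may be indefinite or degenerate.

Let $\cE$ be a finite-dimensional real vector space with a symmetric bilinear form $\langle\,,\rangle_\cE$. Let $\cM\subset\cE$ be a submanifold on whose tangent spaces the form is positive-definite, so that it induces a Riemannian metric $\sfg$. Then $\cE=T_x\cM\oplus(T_x\cM)^\perp$ at each point $x$. For vector fields $\ttX,\ttY$ on $\cM$, write
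\[
\rD_\ttX\ttY=\nabla_\ttX\ttY+\II(\ttX,\ttY)
\]
for the splitting into tangent and normal parts. The connection $\nabla$ is metric and torsion-free, so it is the Levi-Civita connection. The second fundamental form $\II$ is a symmetric tensor, and $\II(\dot c,\dot c)$ is the normal part of $\ddot c$ for any curve $c$ in $\cM$. Differentiating $\langle\II(\ttY,\ttZ),\ttV\rangle_\cE=0$ along $\ttX$ shows that
\[
\langle\nabla_\ttX\nabla_\ttY\ttZ,\ttV\rangle_\sfg
=\langle\rD_\ttX\rD_\ttY\ttZ,\ttV\rangle_\cE+\langle\II(\ttY,\ttZ),\II(\ttX,\ttV)\rangle_\cE .
\]
Since $\rD_{[\ttX,\ttY]}=\rD_\ttX\rD_\ttY-\rD_\ttY\rD_\ttX$, we obtain, for tangent vectors $\xi_1,\dots,\xi_4$ and with $\II_{ij}=\II(\xi_i,\xi_j)$,
\begin{equation}\label{eq:gauss}
\langle\rR_{\xi_1\xi_2}\xi_3,\xi_4\rangle_\sfg
=\langle\II_{13},\II_{24}\rangle_\cE-\langle\II_{23},\II_{14}\rangle_\cE .
\end{equation}

\section{Curvatures of the Stiefel manifold}
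Write tangent vectors at $Y\in\St$ as $\xi_i=YA_i+Y_\perp B_i$, with $A_i\in\oo(p)$ and $B_i\in\R^{(n-p)\times p}$. For $\alpha_0,\alpha_1>0$ the metric is
\[
\langle\xi_1,\xi_2\rangle_\sfg=\alpha_1\langle A_1,A_2\rangle+\alpha_0\langle B_1,B_2\rangle,
\qquad \alpha=\alpha_1/\alpha_0 .
\]
As in \cite{Nguyen}, we normalize $\alpha_0=1$. Restoring $\alpha_0$ leaves $\rR$ and $\Ric$ unchanged, multiplies $\hK$ by $\alpha_0$, and divides the scalar curvature by $\alpha_0$.

Left multiplication by $(Y|Y_\perp)^\T$ is an isometry that preserves the components $A_i,B_i$. We may therefore carry out every computation at $(Y|Y_\perp)=I_n$, where $\xi_i=\left[\begin{smallmatrix}A_i\\B_i\end{smallmatrix}\right]$. Equip $\cE=\R^{n\times p}\times\R^{n\times n}$ with the form
\[
\langle(X,Z),(X',Z')\rangle_\cE=\alpha\langle X,X'\rangle+\frac{1-\alpha}{2}\langle Z,Z'\rangle ,
\]
and introduce four products, each symmetric in $i$ and $j$:
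\begin{align*}
S_{ij}&=\xi_i^\T\xi_j+\xi_j^\T\xi_i, & M_{ij}&=B_iA_j+B_jA_i,\\
P_{ij}&=B_i^\T B_j+B_j^\T B_i, & Q_{ij}&=B_iB_j^\T+B_jB_i^\T .
\end{align*}

\begin{lemma}\label{lem:II}
For every $\alpha>0$, the map $\Phi(Y)=(Y,YY^\T)$ embeds $(\St,\sfg)$ isometrically in $\cE$, and its second fundamental form satisfies
\begin{equation}\label{eq:gram}
\begin{split}
\langle\II_{ij},\II_{kl}\rangle_\cE={}&\frac{\alpha}{4}\langle S_{ij},S_{kl}\rangle
+\frac{1-\alpha}{2}\bigl(\langle P_{ij},P_{kl}\rangle+\langle Q_{ij},Q_{kl}\rangle\bigr)\\
&+\alpha(1-\alpha)\langle M_{ij},M_{kl}\rangle .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Given $\xi=\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$, let $\Omega=\left[\begin{smallmatrix}A&-B^\T\\B&0\end{smallmatrix}\right]\in\oo(n)$ and $c(t)=\Phi(e^{t\Omega}Y)$. The first two derivatives of $e^{t\Omega}Y$ at $t=0$ are $\xi$ and $\Omega\xi$, so the product rule gives
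\[
\dot c(0)=\left(\begin{bmatrix}A\\B\end{bmatrix},\begin{bmatrix}0&B^\T\\B&0\end{bmatrix}\right),\quad
\ddot c(0)=\left(\begin{bmatrix}-\xi^\T\xi\\BA\end{bmatrix},\begin{bmatrix}-2B^\T B&-(BA)^\T\\-BA&2BB^\T\end{bmatrix}\right).
\]
The vector $d\Phi(\xi)=\dot c(0)$ has square $\alpha(\|A\|^2+\|B\|^2)+(1-\alpha)\|B\|^2=\|\xi\|_\sfg^2$, so $\Phi$ is isometric. We claim that
\begin{equation}\label{eq:II}
\II_{ij}=\left(\begin{bmatrix}-\frac12S_{ij}\\(1-\alpha)M_{ij}\end{bmatrix},
\begin{bmatrix}-P_{ij}&-\alpha M_{ij}^\T\\-\alpha M_{ij}&Q_{ij}\end{bmatrix}\right).
\end{equation}
The right side is orthogonal to every $d\Phi(\xi)$, because the symmetric matrix $S_{ij}$ is orthogonal to $A$ and the two terms $\pm\alpha(1-\alpha)\langle M_{ij},B\rangle$ cancel. When $\xi_i=\xi_j=\xi$, it equals $\ddot c(0)$ plus the tangent vector $(1-2\alpha)\,d\Phi\left[\begin{smallmatrix}0\\BA\end{smallmatrix}\right]$, so it is the normal part of $\ddot c(0)$. As both sides of \eqref{eq:II} are symmetric and bilinear, the claim follows. Taking inner products gives \eqref{eq:gram}, since $\alpha(1-\alpha)^2+(1-\alpha)\alpha^2=\alpha(1-\alpha)$.
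\end{proof}

The sectional curvature will be expressed through four products that are antisymmetric in $\xi_1$ and $\xi_2$:
\begin{align*}
C&=[A_1,A_2], & H&=B_1A_2-B_2A_1,\\
F&=B_2^\T B_1-B_1^\T B_2, & G&=B_1B_2^\T-B_2B_1^\T .
\end{align*}

\begin{theorem}[{Nguyen \cite[Theorem 3.1]{Nguyen}}]\label{thm:main}
Let $1\le p<n$ and $\alpha>0$. Then $\rR_{\xi_1\xi_2}\xi_3=YA_R+Y_\perp B_R$, where
\begin{equation}\label{eq:AR}
\begin{split}
A_R={}&\tfrac{1-2\alpha}{4}(A_1B_3^\T B_2-A_2B_3^\T B_1-B_1^\T B_3A_2+B_2^\T B_3A_1)\\
&+\tfrac{1-\alpha}{2}(A_3B_1^\T B_2-A_3B_2^\T B_1-B_1^\T B_2A_3+B_2^\T B_1A_3)\\
&+\tfrac14\bigl([[A_1,A_2],A_3]-A_1B_2^\T B_3+A_2B_1^\T B_3+B_3^\T B_1A_2-B_3^\T B_2A_1\bigr),
\end{split}
\end{equation}
\begin{equation}\label{eq:BR}
\begin{split}
B_R={}&\tfrac{2\alpha^2-\alpha}{2}(B_1A_3A_2-B_2A_3A_1)+(\alpha^2-\alpha)(B_3A_1A_2-B_3A_2A_1)\\
&+(1-\alpha)(B_3B_1^\T B_2-B_3B_2^\T B_1)+\tfrac{\alpha-2}{2}(B_1B_2^\T B_3-B_2B_1^\T B_3)\\
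&+\tfrac{\alpha}{2}(B_1A_2A_3-B_1B_3^\T B_2-B_2A_1A_3+B_2B_3^\T B_1).
\end{split}
\end{equation}
The Ricci tensor and the scalar curvature are
\begin{equation}\label{eq:ric}
\Ric(\xi_1,\xi_2)=\bigl(\tfrac{2-p}{4}+(p-n)\alpha^2\bigr)\Tr(A_1A_2)+\bigl((1-p)\alpha+n-2\bigr)\Tr(B_1^\T B_2),
\end{equation}
\begin{equation}\label{eq:scl}
\Scl=\bigl((1-p)\alpha+n-2\bigr)(n-p)p+\bigl((n-p)\alpha+\tfrac{p-2}{4\alpha}\bigr)\tfrac{p(p-1)}{2}.
\end{equation}
The numerator $\hK=\hK(\xi_1,\xi_2)$ has the two expressions
\begin{equation}\label{eq:trace}
\begin{split}
\hK={}&\Tr\bigl(\tfrac{2-3\alpha}{2}B_2^\T B_1B_1^\T B_2+\tfrac{3\alpha-4}{2}(B_2^\T B_1)^2+B_2^\T B_2B_1^\T B_1-\tfrac{\alpha}{4}[A_1,A_2]^2\bigr)\\
&+\alpha\Tr\bigl((4\alpha-3)A_1A_2B_2^\T B_1+(3-2\alpha)A_1A_2B_1^\T B_2\bigr)\\
&-\alpha^2\Tr\bigl(A_2^2B_1^\T B_1+A_1^2B_2^\T B_2\bigr),
\end{split}
\end{equation}
\begin{equation}\label{eq:squares}
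\hK=\tfrac{\alpha}{4}\|C+(3-4\alpha)F\|^2+\alpha^2\|H\|^2+\tfrac12\|G\|^2+\tfrac{(1-2\alpha)^3}{2}\|F\|^2 .
\end{equation}
Hence all sectional curvatures are non-negative when $\alpha\le\frac12$. For $\sfg$-orthogonal $\xi_1,\xi_2$, the denominator is $(\alpha_1\|A_1\|^2+\alpha_0\|B_1\|^2)(\alpha_1\|A_2\|^2+\alpha_0\|B_2\|^2)$.
\end{theorem}

The last four formulas will all be deduced from the following form of $\hK$, which is also recorded in \cite{Nguyen}:
\begin{equation}\label{eq:K}
\hK=\tfrac{\alpha}{4}\|C\|^2+\tfrac{\alpha(3-4\alpha)}{2}\langle C,F\rangle+\tfrac{2-3\alpha}{4}\|F\|^2+\alpha^2\|H\|^2+\tfrac12\|G\|^2 .
\end{equation}

\begin{proof}
\emph{The curvature tensor.} We isolate $\xi_4$ in each term of $\langle\II_{13},\II_{24}\rangle_\cE$:
\begin{gather*}
\langle S_{13},S_{24}\rangle=2\langle A_2S_{13},A_4\rangle+2\langle B_2S_{13},B_4\rangle,\\
\langle P_{13},P_{24}\rangle+\langle Q_{13},Q_{24}\rangle=2\langle B_2P_{13}+Q_{13}B_2,B_4\rangle,\\
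\langle M_{13},M_{24}\rangle=\langle B_2^\T M_{13},A_4\rangle-\langle M_{13}A_2,B_4\rangle .
\end{gather*}
A matrix paired with $A_4$ may be replaced by its antisymmetric part. So \eqref{eq:gram} gives $\langle\II_{13},\II_{24}\rangle_\cE=\alpha\langle W_A,A_4\rangle+\langle W_B,B_4\rangle$, where
\begin{align*}
W_A&=\tfrac14(A_2S_{13}+S_{13}A_2)+\tfrac{1-\alpha}{2}(B_2^\T M_{13}-M_{13}^\T B_2)\in\oo(p),\\
W_B&=\tfrac{\alpha}{2}B_2S_{13}+(1-\alpha)(B_2P_{13}+Q_{13}B_2-\alpha M_{13}A_2).
\end{align*}
By \eqref{eq:gauss}, $(A_R,B_R)$ is $(W_A,W_B)$ minus the same pair with the indices $1$ and $2$ exchanged. To see that this is the stated result, insert $S_{13}=P_{13}-A_1A_3-A_3A_1$:
\begin{align*}
W_A={}&\tfrac{1-\alpha}{2}(A_1B_3^\T B_2+B_2^\T B_3A_1)+\tfrac14(A_2B_3^\T B_1+B_1^\T B_3A_2)\\
&+\tfrac{1-\alpha}{2}(A_3B_1^\T B_2+B_2^\T B_1A_3)+\tfrac14(A_2B_1^\T B_3+B_3^\T B_1A_2)\\
&-\tfrac14(A_2A_1A_3+A_3A_1A_2)-\tfrac14(A_2A_3A_1+A_1A_3A_2),\\
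W_B={}&(\alpha^2-\alpha)(B_1A_3A_2+B_3A_1A_2)-\tfrac{\alpha}{2}(B_2A_3A_1+B_2A_1A_3)\\
&+(1-\alpha)(B_1B_3^\T B_2+B_3B_1^\T B_2)+\tfrac{2-\alpha}{2}(B_2B_3^\T B_1+B_2B_1^\T B_3).
\end{align*}
After the subtraction, the last line of $W_A$ becomes $\frac14[[A_1,A_2],A_3]$. Elsewhere, up to the exchange of indices, terms combine in only three places:
\begin{itemize}
\item $A_1B_3^\T B_2+B_2^\T B_3A_1$ gets the coefficient $\frac{1-\alpha}{2}-\frac14=\frac{1-2\alpha}{4}$;
\item $B_1A_3A_2$ gets $\alpha^2-\alpha+\frac{\alpha}{2}=\frac{2\alpha^2-\alpha}{2}$;
\item $B_1B_3^\T B_2$ gets $1-\alpha-\frac{2-\alpha}{2}=-\frac{\alpha}{2}$.
\end{itemize}
This gives \eqref{eq:AR} and \eqref{eq:BR}.

\smallskip
\emph{The sectional curvature.} For $N\in\{S,P,Q,M\}$ put $\delta(N)=\langle N_{11},N_{22}\rangle-\|N_{12}\|^2$. By \eqref{eq:gauss} and \eqref{eq:gram},
\begin{equation}\label{eq:delta}
\hK=\tfrac{\alpha}{4}\delta(S)+\tfrac{1-\alpha}{2}\bigl(\delta(P)+\delta(Q)\bigr)+\alpha(1-\alpha)\delta(M).
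\end{equation}
Each of $S,P,Q$ has the form $N_{ij}=X_i^\T X_j+X_j^\T X_i$, with $X_i=\xi_i$, $B_i$, $B_i^\T$ respectively. Let $u=\Tr(X_2^\T X_1X_1^\T X_2)$, $v=\Tr(X_2^\T X_2X_1^\T X_1)$ and $w=\Tr\bigl((X_2^\T X_1)^2\bigr)$. Then
\begin{equation}\label{eq:uvw}
\|X_2^\T X_1\pm X_1^\T X_2\|^2=2(u\pm w),\qquad \|X_1X_2^\T-X_2X_1^\T\|^2=2(v-w),
\end{equation}
and therefore
\[
\delta(N)=4v-2(u+w)=2\|X_1X_2^\T-X_2X_1^\T\|^2-\|X_2^\T X_1-X_1^\T X_2\|^2 .
\]
Since $\xi_1\xi_2^\T-\xi_2\xi_1^\T=\left[\begin{smallmatrix}-C&H^\T\\-H&G\end{smallmatrix}\right]$ and $\xi_2^\T\xi_1-\xi_1^\T\xi_2=C+F$, the three cases read
\begin{gather*}
\delta(S)=2\|C\|^2+4\|H\|^2+2\|G\|^2-\|C+F\|^2,\\
\delta(P)=2\|G\|^2-\|F\|^2,\qquad \delta(Q)=2\|F\|^2-\|G\|^2 .
\end{gather*}
To treat $M$, set
\[
x=\Tr(A_1A_2B_1^\T B_2)=-\langle B_1A_2,B_2A_1\rangle,\quad
y=\Tr(A_1A_2B_2^\T B_1)=-\langle B_2A_2,B_1A_1\rangle .
\]
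Then $\langle C,F\rangle=-2\Tr(A_1A_2F)=2(x-y)$ and $\|M_{12}\|^2=\|H\|^2-4x$, so
\[
\delta(M)=-4y-\|H\|^2+4x=2\langle C,F\rangle-\|H\|^2 .
\]
Substituting these four values in \eqref{eq:delta} proves \eqref{eq:K}.

Completing the square in $C$ turns \eqref{eq:K} into \eqref{eq:squares}, because $2-3\alpha=\alpha(3-4\alpha)^2+2(1-2\alpha)^3$. Formula \eqref{eq:trace} is \eqref{eq:K} with $\|F\|^2$ and $\|G\|^2$ taken from \eqref{eq:uvw} for $X_i=B_i$, and with
\[
\|C\|^2=-\Tr(C^2),\quad \langle C,F\rangle=2(x-y),\quad
\|H\|^2=2x-\Tr(A_2^2B_1^\T B_1+A_1^2B_2^\T B_2).
\]
For $\alpha\le\frac12$ every term of \eqref{eq:squares} is non-negative. For orthogonal vectors the denominator is $\|\xi_1\|_\sfg^2\|\xi_2\|_\sfg^2$, which is the stated product.

\smallskip
\emph{The Ricci and scalar curvatures.} Fix $\xi_1=\xi$, with components $A=(a_{ij})$ and $B=(b_{ij})$. We sum \eqref{eq:K} as $\xi_2$ runs over an orthonormal basis. Let $E_{ij}$ denote a matrix unit of the appropriate size.

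For the unit vectors $(A_2,B_2)=(0,E_{ij})$ we have $C=0$ and
\[
\|F\|^2=2\sum_{l\ne j}b_{il}^2,\qquad \|G\|^2=2\sum_{l\ne i}b_{lj}^2,\qquad \|H\|^2=\sum_l a_{jl}^2 .
\]
The sums of these over $i,j$ are $2(p-1)\|B\|^2$, $2(n-p-1)\|B\|^2$ and $(n-p)\|A\|^2$.

For the vectors $(A_2,B_2)=(E_{ij}-E_{ji},0)$ with $i<j$, whose squared length is $2\alpha$, we have $F=0$, $G=0$ and
\[
\|C\|^2=2\sum_{l\ne i,j}(a_{li}^2+a_{lj}^2),\qquad \|H\|^2=\sum_l(b_{li}^2+b_{lj}^2).
\]
The sums of these over $i<j$ are $2(p-2)\|A\|^2$ and $(p-1)\|B\|^2$. Dividing the contribution of this second family by $2\alpha$, we find
\[
\Ric(\xi,\xi)=\bigl((n-p)\alpha^2+\tfrac{p-2}{4}\bigr)\|A\|^2
+\bigl((\tfrac{2-3\alpha}{2}+\tfrac{\alpha}{2})(p-1)+n-p-1\bigr)\|B\|^2 ,
\]
which polarizes to \eqref{eq:ric}. Relative to $\sfg$, the Ricci tensor thus has the eigenvalue $(n-p)\alpha+\frac{p-2}{4\alpha}$ on the $p(p-1)/2$ dimensions with $B=0$, and the eigenvalue $(1-p)\alpha+n-2$ on the $(n-p)p$ dimensions with $A=0$. Its trace is \eqref{eq:scl}.
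\end{proof}

The known Einstein metrics of the family \cite{Jensen,Nguyen} can be read off from the last step.

\begin{corollary}
Let $p>1$. The metric $\sfg$ is Einstein exactly when
\[
(n-1)\alpha^2-(n-2)\alpha+\tfrac{p-2}{4}=0 .
\]
This equation has one positive root if $p=2$, and two if $p>2$.
\end{corollary}

\begin{proof}
The equation says that the two Ricci eigenvalues agree. Its discriminant is $1+(n-1)(n-p-1)>0$. The roots have positive sum, and their product is $\frac{p-2}{4(n-1)}$.
\end{proof}

\section{Discussion}\label{sec:disc}
Formula \eqref{eq:gram} explains how the curvature depends on $\alpha$. As a $(0,4)$-tensor, it is $\alpha$ times the curvature of the embedded metric, plus $1-\alpha$ times the pullback of the curvature of the Grassmannian with metric $\|B\|^2$, plus one interaction term of weight $\alpha(1-\alpha)$ built from the product $BA$.

For $0<\alpha<1$ the embedding has a geometric meaning. The orthogonal projector onto the column space of $\left[\begin{smallmatrix}\sqrt{1-\alpha}\,Y\\ \sqrt{\alpha}\,I_p\end{smallmatrix}\right]$ is
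\[
\begin{bmatrix}(1-\alpha)YY^\T&\sqrt{\alpha(1-\alpha)}\,Y\\ \sqrt{\alpha(1-\alpha)}\,Y^\T&\alpha I_p\end{bmatrix},
\]
and the Frobenius metric pulls back under this map to $2(1-\alpha)\sfg$. Up to scale, $\Phi$ therefore places $\St$ in the Grassmannian of $p$-planes in $\R^{n+p}$, in the way a Berger sphere sits in complex projective space \cite{Weinstein}.

Matrix entries were used only for the Ricci and scalar curvatures. The rest of the proof uses only the rules for adjoints and the cyclic property of the trace. Hence Lemma~\ref{lem:II} and formulas \eqref{eq:AR}, \eqref{eq:BR} and \eqref{eq:trace}--\eqref{eq:K} also hold for complex and quaternionic Stiefel manifolds, with $\T$ read as the conjugate transpose and $\Tr$ as the real part of the trace. An extension of this kind was anticipated in \cite{Nguyen}.

\end{document}
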